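# A Taxonomy of Path-connected Domains without the Tops-only Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterji and Zeng (2023) classify non-dictatorial unidimensional domains by their tops-only, strategy-proof rules (unanimous social choice functions), and describe these rules for two voters. We drop the tops-only property and keep only one of their three richness conditions, path-connectedness. For strict preferences over $m$ alternatives and any number $n\ge2$ of voters, the strategy-proof rules on a path-connected domain are exactly the order-independent amendment procedures built from committees on adjacent alternatives. For two voters we give them in closed form. We then introduce consensual domains, which strictly include semi-single-peaked domains, and divide all path-connected domains into three nonempty classes. In the first, anonymous strategy-proof rules exist for every $n$. In the second, they exist for every odd $n$ and for no even $n>2m$. In the third, they exist for no $n>2m$. A domain with two completely reversed preferences never belongs to the second class.

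## 1 Introduction

By the theorem of Gibbard (1973) and Satterthwaite (1975), a unanimous, strategy-proof procedure for three or more alternatives can share power among voters only if preferences are restricted. Single-peakedness is the best known restriction that works (Moulin, 1980). One would like to know which other restrictions work, and which rules each of them permits.

Chatterji and Zeng (2023) address this for *unidimensional* domains, which satisfy three richness conditions: path-connectedness, diversity and leaf symmetry. Their Theorem 1 sorts the non-dictatorial ones into semi-single-peaked domains, which admit a two-voter, invariant, tops-only, strategy-proof rule, and semi-hybrid domains, which do not. It also identifies the two-voter, tops-only, strategy-proof rules as projection rules and hybrid rules. Their Corollary 1 shows that the same division governs anonymous tops-only rules with more voters.

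These results concern rules that use only the voters' peaks. Yet the same paper shows that strategy-proof rules on these domains can use more. What are all the strategy-proof rules? Can information below the peak make anonymity attainable where it otherwise is not? Do two voters still reveal what is possible in a large society? We take up these questions assuming path-connectedness alone.

### 1.1 Preference domains

Place the alternatives on a tree and fix a vertex $r$. Say that a voter *accepts* $x$ if she gains at every step of the path from $r$ to $x$. Under semi-single-peakedness with threshold $r$, she accepts exactly the alternatives between $r$ and her peak. The projection rule picks the best alternative that everyone accepts.

In a *consensual* domain, a voter may accept alternatives on several branches. For instance, residents of two opposite suburbs may each want a facility near home, and yet both prefer a riverside site to the town center. A rule that sees only peaks cannot detect this agreement. Consensual domains also allow $r$ to be replaced by a subtree, the *hub*. A majority vote then selects a point of the hub, and the society moves outward from it by common consent.

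### 1.2 An outline of the results

All results are for path-connected domains of strict preferences over $m$ alternatives.

Theorem 1 describes every strategy-proof rule for every number of voters. Such a rule is determined by the coalitions that can replace an alternative with an adjacent one, and an amendment procedure computes it from these coalitions. Theorem 2 gives a closed form for two voters and characterizes the domains with an anonymous two-voter strategy-proof rule. It is the counterpart of Theorem 1 of Chatterji and Zeng with the tops-only property, diversity and leaf symmetry removed.

Theorem 3 is the classification. With $n>2m$ voters, an anonymous strategy-proof rule exists if and only if the domain is consensual, where the hub must be a single alternative if $n$ is even.

Three examples show how this differs from the tops-only classification. A unidimensional semi-hybrid domain can admit anonymous strategy-proof rules for every $n$. A path-connected domain can admit them exactly for odd $n$. A path-connected domain can also admit them for all $n\le(m-7)/2$ and for no $n>2m$, so the threshold in Theorem 3 must grow linearly in $m$.

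Section 2 gives the model and Section 3 the domains and rules. Section 4 states the results and Section 5 discusses related work. The theorems are proved in the Appendix.

## 2 Preliminaries

Let $A$ be a finite set of $m\ge3$ alternatives and $N=\{1,\dots,n\}$ a set of $n\ge2$ voters. A **domain** $\mathbb D$ is a set of linear orders on $A$. We write $x\,P\,y$ if $P$ ranks $x$ above $y$. The peak of $P$ is $\tau(P)$, and its **favorite** in a nonempty set $X$ is $\max_P X$. A profile is $\mathbf P=(P_1,\dots,P_n)\in\mathbb D^n$.

Alternatives $x$ and $y$ are **adjacent** if $\mathbb D$ contains preferences $P^{xy}=(x\,y\cdots)$ and $P^{yx}=(y\,x\cdots)$ that agree from the third position on. We fix one such pair for each adjacent $x,y$. Adjacency defines a graph $G$ on $A$. The domain is **path-connected** if $G$ is connected. Every $x$ is then the peak of some preference $P^x\in\mathbb D$. The domain satisfies **diversity** if it contains two completely reversed preferences $\underline P$ and $\overline P$.

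### 2.1 Social choice functions

A social choice function (SCF) is a map $f:\mathbb D^n\to A$. It is a **rule** if it selects $x$ whenever all peaks equal $x$. It is **strategy-proof** if $f(P_i',\mathbf P_{-i})\,P_i\,f(\mathbf P)$ never holds. It is **anonymous** if permuting the voters never changes the outcome, and **tops-only** if the outcome depends only on the peaks. Under diversity, a two-voter rule is **invariant** if $f(\underline P,\overline P)=f(\overline P,\underline P)$.

The **option set** of a nonempty coalition $T$, given the other voters' reports, is
$$O_T(\mathbf P_{-T})=\{f(\mathbf P'_T,\mathbf P_{-T}):\mathbf P'_T\in\mathbb D^T\}.$$

### 2.2 Graphs

Paths have no repeated vertices. A set $X\subseteq A$ is **convex** if it contains every path of $G$ whose two ends lie in $X$. When $G$ is connected, a nonempty convex set induces a connected subgraph.

A **zone** is a nonempty convex set $Z$ that contains every cycle of $G$. Each $x\notin Z$ is joined to $Z$ by a unique path that meets $Z$ only at its end. That end is the **projection** $\pi(x)$, and $x^+$ is the vertex after $x$ on the path. For $x\in Z$, let $\pi(x)=x$. We write $\pi(P)$ for $\pi(\tau(P))$. A step from $x$ to $x^+$ is **inward**, and its reverse is **outward**.

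If $G$ is a tree, the zones are its subtrees. We then write $[x,y]$ for the path between $x$ and $y$, and call the components of $G-v$ the **directions** at $v$.

## 3 Preference Domains and Rules

Fix a zone $Z$. A preference $P$ **accepts** $x$ if $z\,P\,z^+$ for every $z\notin Z$ on the path from $x$ to $Z$, and **rejects** $x$ otherwise. Members of $Z$ are always accepted. Let $\mathrm{Acc}(P)$ be the set of alternatives that $P$ accepts, and $\mathbb D_x$ the set of preferences in $\mathbb D$ that accept $x$. For $F\subseteq\mathbb D$ and $v\in Z$, let
$$\mathrm{Acc}_v(F)=\{x:\pi(x)=v\text{ and }F\subseteq\mathbb D_x\},\qquad C(x)=\mathrm{Acc}_{\pi(x)}(\mathbb D_x).$$
Thus $C(x)$ consists of the alternatives that have the same projection as $x$ and are accepted by everyone who accepts $x$.

### 3.1 Consensual domains

Let $G$ be a tree and take a subtree $M$ as the zone. A family $F\subseteq\mathbb D$ **surrounds** $v\in M$ if $\pi(P)=v$ for some $P\in F$, or if the points $\pi(P)$, $P\in F$, occupy at least three directions at $v$.

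**Definition 1.** A domain $\mathbb D$ is **consensual with hub $M$** if $G$ is a tree, $M$ is a subtree, and the following hold.

- **(C1)** If $Q\in\mathbb D$ rejects $x$, then $Q$ prefers some member of $C(x)$ to $x$.
- **(C2)** If $Q\in\mathbb D_x$ and $\pi(Q)\ne\pi(x)$, then $Q$ prefers to $x$ some $y$ with two properties. First, $\mathbb D_x\subseteq\mathbb D_y$. Second, $\pi(y)\in[\pi(x),\pi(P)]$ for every $P\in\mathbb D_x$ whose peak lies in the same direction at $\pi(x)$ as the peak of $Q$.
- **(C3)** If $F\subseteq\mathbb D$ surrounds $v\in M$, then all members of $F$ have the same favorite in $\mathrm{Acc}_v(F)$.

The definition mentions neither a rule nor a number of voters. If $M=\{r\}$, then (C2) is vacuous and (C3) applies to every nonempty $F$.

**Remark 1.** A preference is *semi-single-peaked* on a tree with threshold $r$ if it declines along the path from its peak to $r$, and ranks each alternative off that path below its nearest point on the path (Chatterji, Sanver and Sen, 2013). If $G$ is a tree on which all preferences are semi-single-peaked with threshold $r$, then $\mathbb D$ is consensual with hub $\{r\}$. Indeed, $\mathrm{Acc}(Q)=[\tau(Q),r]$. The point of this path nearest to a rejected $x$ lies in $[x,r]\subseteq C(x)$, which gives (C1). For nonempty $F$, the set $\mathrm{Acc}_r(F)$ is a path from $r$ along which all members of $F$ gain, which gives (C3).

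The inclusion is strict even among unidimensional domains.

**Example 1.** Take the line $(b_1,a_1,r,a_2,b_2)$ and attach a leaf $c$ to $r$. Let $\mathbb D$ consist of all single-peaked preferences on this tree (those that decline along every path from the peak), together with
$$P=(b_1\,a_1\,c\,r\,a_2\,b_2),\qquad P'=(b_2\,a_2\,c\,r\,a_1\,b_1).$$
Then $G$ is the given tree. The reverse of $P$ is single-peaked, so diversity holds. A leaf in first position is always followed by its neighbor, so the leaf symmetry of Chatterji and Zeng holds vacuously. Hence $\mathbb D$ is unidimensional.

The domain is consensual with hub $\{r\}$. A single-peaked preference that rejects $x$ prefers $x^+$ to it, and $P$ and $P'$ prefer $r$ to everything they reject. This gives (C1). Any two preferences in $\mathbb D$ agree on the order of the alternatives that both accept, which gives (C3).

A path-connected domain can be semi-single-peaked only on its adjacency graph (Chatterji and Zeng, 2023, Clarification 1). Here $c\,P\,r$ forces the threshold into $\{a_1,b_1\}$, and $c\,P'\,r$ forces it into $\{a_2,b_2\}$. So $\mathbb D$ is not semi-single-peaked. $\square$

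### 3.2 Amendment rule, zone rule and consensus rule

A **committee system** $W$ assigns to each ordered pair of adjacent alternatives a family $W(x\to y)$ of coalitions, those entitled to replace $x$ with $y$. Each family is closed under supersets, contains $N$ and excludes $\emptyset$, and
$$S\in W(x\to y)\iff N\setminus S\notin W(y\to x).\tag{1}$$
Given $\mathbf P_{-T}$, a coalition $T$ **can move** from $x$ to an adjacent $y$ if
$$T\cup\{i\notin T:y\,P_i\,x\}\in W(x\to y).$$
Let $\mathrm{Reach}_T(x)$ consist of $x$ and all alternatives that $T$ can reach from $x$ by successive moves. It does not depend on the reports of the members of $T$.

**Definition 2.** For an ordering $(i_1,\dots,i_n)$ of the voters, let $T_k=\{i_k,\dots,i_n\}$ and
$$x_1=\tau(P_{i_1}),\qquad x_k=\max\nolimits_{P_{i_k}}\mathrm{Reach}_{T_k}(x_{k-1})\quad(2\le k\le n).$$
The system $W$ is **consistent** on $\mathbb D$ if, at every profile, $x_n$ is the same for all orderings. The map $\mathbf P\mapsto x_n$ is then the **amendment rule** of $W$.

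In words, voters take turns amending a standing proposal along the edges of $G$. Those who have already spoken vote sincerely on each step, and the others are counted in favor.

**Definition 3.** A zone $Z$ is **admissible** if every preference accepts its own peak and
$$\max\nolimits_P\mathrm{Acc}(Q)=\max\nolimits_Q\mathrm{Acc}_{\pi(P)}(\{P\})\quad\text{for all }P,Q\in\mathbb D.\tag{2}$$
A **zone rule** of $Z$ names one of two voters as leader. It selects the alternative in (2) when the leader reports $P$ and the other voter reports $Q$.

**Definition 4.** Let $\mathbb D$ be consensual with hub $M$. Define $\mu(\mathbf P)\in M$ in one of two ways.

- If $n$ is odd, $\mu(\mathbf P)$ is the median of $\pi(P_1),\dots,\pi(P_n)$: the vertex at which no direction contains more than half of these points.
- If $M$ is a path, possibly a single vertex, $\mu(\mathbf P)$ is the point $\pi(P_i)$ nearest to a fixed end of $M$.

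In both cases $\{P_1,\dots,P_n\}$ surrounds $\mu(\mathbf P)$. The **consensus rule** selects the voters' common favorite in $\mathrm{Acc}_{\mu(\mathbf P)}(\{P_1,\dots,P_n\})$, which exists by (C3).

## 4 Results

### 4.1 All strategy-proof rules

**Theorem 1.** *Let $\mathbb D$ be path-connected and $n\ge2$. An SCF is a strategy-proof rule if and only if it is the amendment rule of a consistent committee system. This system is unique. Furthermore, every option set of a strategy-proof rule $f$ is convex, and*
$$O_T(\mathbf P_{-T})=\mathrm{Reach}_T(f(\mathbf P)).$$

The proof is in Appendix A. Most of the work lies in necessity. It shows that a strategy-proof rule is fixed on the whole domain by its values at profiles where everyone reports $P^{xy}$ or $P^{yx}$ for one adjacent pair. Once the committees are chosen, the designer has no further freedom in how to use information below the peaks.

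### 4.2 Two-voter rules

**Theorem 2.** *Let $\mathbb D$ be path-connected. The two-voter strategy-proof rules are exactly the zone rules of admissible zones. Moreover:*

*(i) A zone rule is anonymous if and only if its zone is a singleton. Under diversity, this is also equivalent to invariance. Hence an anonymous two-voter strategy-proof rule exists if and only if some singleton is an admissible zone.*

*(ii) Every other two-voter strategy-proof rule has a zone with at least two alternatives, and selects the leader's peak whenever that peak lies in the zone.*

The proof is in Appendix B.

**Remark 2.** The rules of Chatterji and Zeng reappear when the tops-only property is added. The leader's option set is $\mathrm{Acc}(Q)$, which must then depend only on $\tau(Q)$. Passing from $P^{xy}$ to $P^{yx}$ reverses a single comparison, so all preferences with peak in $Z$ accept the same set. That set is $Z$, because a preference with peak $v\in Z$ accepts nothing else with projection $v$. Each outward step of the peak then adds only the new peak. Thus $\mathrm{Acc}(Q)$ is $Z$ together with the path from $\tau(Q)$ to $Z$.

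Consequently, (2) selects $\pi(P)$ if $\pi(P)\ne\pi(Q)$. Otherwise it selects the last common vertex of the paths from $\pi(P)$ to the two peaks. For a singleton zone this is the projection rule. For a larger zone it is the formula of the hybrid rule, with trees allowed at any vertex of the zone.

### 4.3 A classification of path-connected domains

We now come to the main classification.

**Theorem 3.** *Let $\mathbb D$ be a path-connected domain on $m$ alternatives.*

*(i) If $\mathbb D$ is consensual with a singleton hub, it admits an anonymous strategy-proof rule for every $n\ge2$.*

*(ii) If $\mathbb D$ is consensual, but not with a singleton hub, it admits an anonymous strategy-proof rule for every odd $n\ge3$, and for no even $n>2m$.*

*(iii) If $\mathbb D$ is not consensual, it admits no anonymous strategy-proof rule for any $n>2m$.*

*The rules in (i) and (ii) can be taken to be consensus rules.*

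Under diversity, and so on all unidimensional domains, the middle class disappears.

**Corollary 1.** *Let $\mathbb D$ be path-connected and satisfy diversity. The following are equivalent:*

*(a) an anonymous strategy-proof rule exists for some $n>2m$;*

*(b) one exists for every $n\ge2$;*

*(c) $\mathbb D$ is consensual with a singleton hub.*

Appendix C proves the theorem and Appendix D the corollary.

The domain of Example 1 is in class (i). By Corollary 1 of Chatterji and Zeng, it is semi-hybrid and has no anonymous, tops-only, strategy-proof rule. On that domain, anonymity is attainable only by using more than the peaks. The next two examples lie in classes (ii) and (iii).

**Example 2.** Take the star with center $r$ and leaves $a_1,\dots,a_4,c,d,c',d'$. Let $\mathbb D$ consist of all single-peaked preferences on it and
$$R_1=(a_1\,c\,d\,r\cdots),\quad R_2=(a_2\,d\,c\,r\cdots),\quad R_3=(a_3\,c'\,d'\,r\cdots),\quad R_4=(a_4\,d'\,c'\,r\cdots),$$
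each completed in one arbitrary way. Then $G$ is the star.

The domain is consensual with hub $\{r,a_1,\dots,a_4\}$. Every rejected alternative ranks below $r$, which gives (C1). In (C2), take $y=r$ if $x$ is one of the $a_k$, and $y=\tau(Q)$ otherwise. In (C3), disagreement requires $v=r$ and two leaves in $\mathrm{Acc}_r(F)$. Then $F\subseteq\{R_1,R_2\}$ or $F\subseteq\{R_3,R_4\}$, and $F$ does not surround $r$.

No singleton $\{z\}$ is admissible. If $z\in\{r,a_3,a_4,c',d'\}$, the two sides of (2) at $(R_1,R_2)$ are $c$ and $d$. For the remaining $z$, the two sides at $(R_3,R_4)$ are $c'$ and $d'$. An anonymous strategy-proof rule for even $n$ would give one for two voters, by letting each report for half of the society (Lemma 1(a) below). So this domain admits an anonymous strategy-proof rule exactly when $n$ is odd. $\square$

**Example 3.** Fix $k\ge2$. Take the star with center $r$, leaves $c,d,x_1,\dots,x_{k+1}$, and a primed copy of each leaf, so that $m=2k+7$. For $1\le i\le k+1$, let $R_i$ rank first the $x_l$ with $l\ne i$ in increasing order of $l$, then $c$ and $d$, then $r$, and then the rest. Only $R_1$ ranks $c$ above $d$. Let $\mathbb D$ consist of these preferences, their primed copies, and all single-peaked preferences. Again $G$ is the star.

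Let $2\le n\le k$ and use the zone $\{r\}$. The voters always have a common favorite among the alternatives they all accept. Indeed, if they all accept two leaves, their preferences are among the $R_i$ of one copy. They then all accept some $x_l$, and the first such $x_l$ is the common favorite. Moreover, each voter's favorite among the alternatives that the others accept is at least as good as $r$, so she accepts it too. Selecting the common favorite is therefore an anonymous strategy-proof rule.

Suppose that $\mathbb D$ were consensual with hub $M$. If $r\notin M$, we may assume by symmetry that $M$ is a single primed leaf. If $r\in M$, then $M$ contains no $z\in\{c,d,x_2,\dots,x_{k+1}\}$. To see this, take an $R_i$ that ranks $z$ above $r$ but not first. If $z\in M$, the presence of $P^r$ leaves $y=r$ as the only candidate in (C2) for $x=z$ and $Q=R_i$, and this candidate fails.

In both cases $F=\{R_1,\dots,R_{k+1}\}$ surrounds $v=\pi(r)$, since $\pi(R_1)=v$. The favorites of $R_1$ and $R_2$ in $\mathrm{Acc}_v(F)$ are $c$ and $d$, contrary to (C3). So $\mathbb D$ is in class (iii), although it admits anonymous strategy-proof rules for $2\le n\le(m-7)/2$. $\square$

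## 5 Literature Review and Final Remarks

### 5.1 A review of the literature

One line of work derives preference restrictions from the existence of a well-behaved rule. Chatterji, Sanver and Sen (2013) obtain semi-single-peakedness on path-connected domains from an anonymous, tops-only, strategy-proof rule with an even number of voters. Chatterji and Massó (2018), Bonifacio and Massó (2020), and Bonifacio, Massó and Neme (2023) treat more general structures, again for tops-only rules. Bhattacharya and Pramanik (2026) characterize single-peakedness on a tree through a particular family of tops-only rules.

The closest paper is Chatterji and Zeng (2023), whose framework we use. The two-voter forms of our Lemma 2(d) and Lemma 4 appear there as Lemma 1 and Observation 1, building on Sen (2001). They also construct a family of non-tops-only rules, but do not characterize all such rules.

A second line asks when dictatorship is unavoidable, without assuming the tops-only property. See Aswal, Chatterji and Sen (2003), Roy and Storcken (2019), and Panda, Pramanik and Saxena (2025). Under their own richness conditions, Roy and Storcken show that anonymity requires the absence of top-circuits. The analogous requirement here, that $G$ be a tree, is necessary but not sufficient.

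A third line describes the rules on a given domain. Representations by committees are due to Barberà, Sonnenschein and Zhou (1991), Barberà, Gul and Stacchetti (1993), and Nehring and Puppe (2007). Danilov (1994) and Schummer and Vohra (2002) study trees, and the latter find dictatorship on the cycles of a network. Nehring and Puppe (2010) meet a distinction between odd and arbitrary society sizes in issue-by-issue aggregation. In these representations a voter's peak determines her votes. In ours it need not, and several alternatives may each defeat all their neighbors, so the amendment procedure has to select among them. Our proofs use the option-set method of Barberà and Peleg (1990).

### 5.2 Final remarks

Path-connectedness alone makes option sets convex, and convexity determines the strategy-proof rules. Two questions remain. Consistency of a general committee system is a finite condition, but it ranges over all profiles, and a simpler test would be useful. Also, for $3\le n\le2m$, Theorem 3 gives only sufficient conditions for an anonymous rule. In that range our only exact criterion is the existence of a consistent system whose committees depend on coalition size alone.

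## Appendix

### A Proof of Theorem 1

Lemmas 1 and 2 concern a strategy-proof SCF $g$ with any nonempty set of voters, still denoted $N$. It need not be unanimous. We write $Q_T$ when all members of $T$ report $Q$. The first lemma is standard.

**Lemma 1.** *(a) $g(Q_T,\mathbf P_{-T})=\max_Q O_T(\mathbf P_{-T})$.*

*(b) If $g(\mathbf P)=x$, and everything above $x$ in $P_i'$ is above $x$ in $P_i$, then $g(P_i',\mathbf P_{-i})=x$.*

*Proof.* Start from any reports of $T$ and switch its members to $Q$ one at a time. Each switch weakly improves the outcome according to $Q$. This gives (a). Part (b) follows from (a) with $T=\{i\}$. $\square$

By (b), if $x$ is in the range of $g$ and all peaks equal $x$, then $g$ selects $x$.

**Lemma 2.** *Suppose the range $X$ of $g$ is convex. For adjacent $x,y\in X$, let*
$$W(x\to y)=\{S:g(P^{yx}_S,P^{xy}_{N\setminus S})=y\}.$$
*The following hold for alternatives in $X$.*

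*(a) $W$ is a committee system on the edges within $X$.*

*(b) If $g(\mathbf P)=x$ and $y$ is adjacent to $x$, then $\{i:y\,P_i\,x\}\notin W(x\to y)$.*

*(c) If $x\in O_T(\mathbf P_{-T})$ and $y$ is adjacent to $x$, then $y\in O_T(\mathbf P_{-T})$ if and only if $T$ can move from $x$ to $y$.*

*(d) If $(x,y,z)$ is a path, then $W(y\to z)\subseteq W(x\to y)$.*

*(e) If $|N|\ge2$, then $O_{N\setminus\{k\}}(Q)$ is convex for every voter $k$ and report $Q$.*

*Proof.* (a) For nonempty $S$ we have $x\in O_S(P^{xy}_{N\setminus S})$. By Lemma 1(a), the outcome in the definition of $W$ is therefore $x$ or $y$, which gives (1). The other properties follow from Lemma 1(b).

(b) Switch the voters who prefer $y$ to $x$ to $P^{yx}$, and the others to $P^{xy}$. By Lemma 1(b), the outcome stays $x$.

(c) By Lemma 1(a), $g(P^{yx}_T,\mathbf P_{-T})$ is $y$ if $y\in O_T(\mathbf P_{-T})$, and is $x$ otherwise. Apply (b) and (1) at this profile.

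(d) Suppose $S\in W(y\to z)$ and $S\notin W(x\to y)$, so that $N\setminus S\in W(y\to x)$. Both coalitions are nonempty. Since $y\in O_S(P^{yx}_{N\setminus S})$, part (c) gives $g(P^{zy}_S,P^{yx}_{N\setminus S})=z$. So $z$ is the favorite of $P^{yx}$ in $O_{N\setminus S}(P^{zy}_S)$. As $z\notin\{x,y\}$, it is also the favorite of $P^{xy}$. Hence $g(P^{zy}_S,P^{xy}_{N\setminus S})=z$. Exchanging the roles of the two coalitions shows that the same outcome is $x$, a contradiction.

(e) Let $T=N\setminus\{k\}$. If $O_T(Q)$ is not convex, there is a path $(x_0,\dots,x_l)$, $l\ge2$, that meets $O_T(Q)$ exactly in its two ends. The path lies in $X$, since $X$ is convex.

By (c), $T\notin W(x_0\to x_1)$, so $\{k\}\in W(x_1\to x_0)$. By (d), $\{k\}\in W(x_{s+1}\to x_s)$ for all $s$. The same argument from the other end gives $\{k\}\in W(x_s\to x_{s+1})$ for all $s$.

Now $g(P^{x_1x_0}_T,Q)=x_0$ by Lemma 1(a). So $O_{\{k\}}(P^{x_1x_0}_T)$ contains $x_0$, and by (c) it contains the whole path. Strategy-proofness gives $x_0\,Q\,x_l$. By symmetry $x_l\,Q\,x_0$, a contradiction. $\square$

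In Lemmas 3 and 4, $f$ is a strategy-proof rule. Its range is $A$, so Lemma 2 gives it a committee system $W$ on all of $G$.

**Lemma 3.** *Every option set $O_T(\mathbf P_{-T})$ of $f$ is convex, and equals $\mathrm{Reach}_T(x)$ for each of its members $x$. The coalition $T$ can move both ways along every edge within it.*

*Proof.* We use downward induction on $|T|$, starting from $O_N=A$. The set $O_T(\mathbf P_{-T})$ is the range of the strategy-proof SCF $f(\cdot,\mathbf P_{-T})$. If it is convex and $|T|\ge2$, Lemma 2(e) shows that fixing one more report gives a convex set. Convex sets are connected, so the other claims follow from Lemma 2(c) applied to $f$. $\square$

An edge is **dictated** by $j$ if both of its committees equal $\{S:j\in S\}$.

**Lemma 4.** *Every edge on a cycle of $G$ is dictated.*

*Proof.* Let $(x_1,\dots,x_l,x_1)$ be a cycle. By Lemma 2(d), all committees for steps in this orientation equal one family $\mathcal W$. Take a minimal $S\in\mathcal W$ and $j\in S$. Let $S\setminus\{j\}$ report $P^{x_2x_1}$ and $N\setminus S$ report $P^{x_1x_2}$. The option set of $j$ contains $x_1$ and $x_2$, so by convexity it contains the cycle.

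Thus $j$ can move from $x_2$ to $x_3$ and from $x_1$ to $x_l$, although all other voters oppose both moves. The first move gives $\{j\}\in\mathcal W$. The second gives $N\setminus\{j\}\notin\mathcal W$ by (1). Hence $\mathcal W=\{S:j\in S\}$, and by (1) the reverse committees are the same. $\square$

*Proof of Theorem 1.* Let $f$ be a strategy-proof rule. Fix a profile and an ordering, and write $O_k=O_{T_k}(\mathbf P_{-T_k})$. We claim that $x_k=\max_{P_{i_k}}O_k$. This holds for $k=1$. If it holds for $k-1$, then by Lemma 1(a), $x_{k-1}$ is the outcome when all of $T_{k-1}$ report $P_{i_{k-1}}$. So $x_{k-1}\in O_k$, and Lemma 3 gives $O_k=\mathrm{Reach}_{T_k}(x_{k-1})$. The claim follows. For $k=n$ it gives $x_n=f(\mathbf P)$, whatever the ordering. So $W$ is consistent and $f$ is its amendment rule. The statement on option sets is Lemma 3.

Conversely, let $W$ be consistent. If all peaks equal $x$, then every $x_k$ equals $x$. Any voter can be placed last, where she obtains her favorite in a set that does not depend on her report. So the amendment rule is a strategy-proof rule.

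For uniqueness, let $\emptyset\ne S\ne N$ and consider the profile $(P^{yx}_S,P^{xy}_{N\setminus S})$. If $S\in W(x\to y)$, an ordering with $S$ last yields $y$. Otherwise $N\setminus S\in W(y\to x)$, and an ordering with $S$ first yields $x$. So the rule determines $W$. $\square$

### B Proof of Theorem 2

By (2), a zone rule gives each voter her favorite in a set determined by the other voter. It is therefore strategy-proof. It is unanimous because peaks are accepted.

Conversely, let $f$ be a two-voter strategy-proof rule. By (1), each edge is either dictated, or has a move that either voter can make alone and whose reverse needs both voters.

*Step 1. There is a zone $Z$ whose edges are all dictated by one voter, such that every outward move needs both voters.*

Suppose no edge is dictated. Then $G$ is a tree by Lemma 4. Orient each edge along the move that a single voter can make. By (1) and Lemma 2(d), no vertex has two outgoing edges. So all edges point toward one vertex $r$, and we take $Z=\{r\}$.

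Otherwise, let $Z$ be the set of endpoints of dictated edges. In a connected graph, any two distinct edges are the first and last edges of some path. Committees shrink along a path, by Lemma 2(d). So two dictated edges have the same dictator, say voter 1, who also dictates every edge of such a path. Thus the dictated edges form a connected subgraph. It contains every cycle by Lemma 4, so every other edge is a bridge. Hence $Z$ is a zone and all its edges are dictated.

An outward move is the last step of a path that starts with a dictated edge. Its committee is therefore contained in $\{S:1\in S\}$. Its edge is not dictated, so the committee is $\{N\}$.

*Step 2. The zone is admissible and $f$ is its zone rule.*

Let voter 1 report $P$ and voter 2 report $Q$. Voter 1 can always move inward or within $Z$, and can move outward exactly when $Q$ agrees. By Lemma 3, her option set is $\mathrm{Acc}(Q)$. By unanimity it contains $\tau(Q)$.

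The option set of voter 2 contains $\tau(P)$, and so contains $\pi(P)$ by inward moves. Voter 2 cannot move both ways along an edge dictated by voter 1. By Lemma 3, her option set contains no other point of $Z$, and equals $\mathrm{Acc}_{\pi(P)}(\{P\})$. By Lemma 1(a), both sides of (2) equal $f(P,Q)$.

*Step 3. Statements (i) and (ii).*

Let $f$ be a zone rule with leader 1. If $|Z|=1$, then (2) says that $f(P,Q)=f(Q,P)$. Now let $|Z|\ge2$. Since $Z\subseteq\mathrm{Acc}(Q)$, the leader obtains her peak whenever it lies in $Z$. This gives (ii) and rules out anonymity.

Taking $Q$ with peak $\pi(P)$ in (2) shows that $\pi(P)=\max_PZ$. Under diversity we therefore have $\pi(\underline P)\ne\pi(\overline P)$. The outcome $f(P,Q)$ has projection $\pi(P)$, so invariance fails. $\square$

### C Proof of Theorem 3

Suppose $G$ is a tree and $L$ is a subtree. We consider integer **quotas** $q(x\to y)\in\{1,\dots,n\}$ on the edges of $L$ such that
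$$q(x\to y)+q(y\to x)=n+1,\qquad q(x\to y)\le q(y\to z)\ \text{ for each path }(x,y,z).\tag{3}$$
A **direction in $L$** at $v\in L$ is a direction that contains a neighbor $w\in L$ of $v$. Its quota is $q(v\to w)$. Given a list of preferences, $v$ is **stable** if every direction in $L$ at $v$ contains fewer of their peaks than its quota.

A list of $n$ preferences has exactly one stable vertex. To see this, orient an edge from $x$ to $y$ when at least $q(x\to y)$ peaks lie on the side of $y$. By (3), every edge receives one orientation. Also by (3), two quotas at the same vertex sum to at least $n+1$, so no vertex has two outgoing edges. Hence all edges point toward a single vertex, the stable one.

#### C.1 Sufficiency

**Lemma 5.** *Every consensus rule is an anonymous strategy-proof rule.*

*Proof.* Anonymity is clear. By (C1) every preference accepts its peak, which gives unanimity.

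In the median case, put quota $(n+1)/2$ on every move in $M$. In the path case, put quota $1$ on moves toward the fixed end and quota $n$ on moves away from it. In both cases quotas are constant along each directed path, and $\mu(\mathbf P)$ is the stable vertex.

Fix a profile and a voter $j$. Let $J$ be the set of vertices stable for $\mathbf P_{-j}$, and let
$$B=\{y:\pi(y)\in J\text{ and all }i\ne j\text{ accept }y\}.$$
Whatever $j$ reports, the outcome lies in $B$. So it suffices to show that the sincere outcome is $x=\max_{P_j}B$. Let $v=\pi(x)$. Since $C(x)\subseteq B$, condition (C1) shows that $P_j$ accepts $x$.

Suppose $v\ne\mu(\mathbf P)$. As $v\in J$, some direction in $M$ at $v$, with quota $q$, contains the peak of $j$ and exactly $q-1$ other peaks. Take $y$ from (C2) for $Q=P_j$. Then $y\,P_j\,x$, and all voters accept $y$.

We check that $\pi(y)\in J$. This is clear if $\pi(y)=v$. Otherwise $\pi(y)$ lies in the direction just found, and belongs to $[v,\pi(P_i)]$ for each of the $q-1$ other voters there. At $\pi(y)$, the direction toward $v$ contains exactly $n-q$ peaks of $\mathbf P_{-j}$ and has quota $n+1-q$. Every other direction in $M$ contains at most $q-1$ of them and has quota $q$. So $\pi(y)\in J$ and $y\in B$, contrary to the choice of $x$.

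Hence $v=\mu(\mathbf P)$ and $x\in\mathrm{Acc}_v(\{P_1,\dots,P_n\})\subseteq B$. The common favorite in this set is therefore $x$. $\square$

#### C.2 The structure of anonymous rules

Fix an anonymous strategy-proof rule $f$. No edge is dictated, so $G$ is a tree by Lemma 4. Each committee has the form $W(x\to y)=\{S:|S|\ge q(x\to y)\}$. These quotas satisfy (3), by (1) and Lemma 2(d).

**Lemma 6.** *Let $(x_0,\dots,x_l)$ be a path with $x_0=\tau(P)$. If $x_l\,P\,x_{l-1}$, then $q(x_{l-1}\to x_l)=n$.*

*Proof.* By (3), it suffices to treat the first step on which $P$ gains. The path then ends with vertices $u,v,w$ such that $u\,P\,v$ and $w\,P\,v$. Let $\alpha=q(u\to v)$ and $\beta=q(v\to w)$, so $\alpha\le\beta$. Suppose $\beta<n$.

Fix $t=\beta-\alpha+1$ voters at $P$. The remaining coalition $T$ has $(\alpha-1)+(n-\beta)\ge\alpha$ members. Let $g$ be the resulting SCF of $T$. Its range is convex by Lemma 3, and contains $x_0$. It contains $u$ and $v$, because all quotas on the way to $v$ are at most $\alpha$. It contains $w$, because the fixed voters prefer $w$ to $v$. Let $W_g$ be the committee system of $g$.

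Take $S\subseteq T$ with $|S|=\alpha-1$. At $(P^{wv}_S,P^{vw}_{T\setminus S})$, the outcome of $g$ is $v$ or $w$. In the whole society $|S|+t=\beta$ voters prefer $w$ to $v$, so Lemma 2(b) for $f$ excludes $v$. Thus $S\in W_g(v\to w)$.

Likewise $|T\setminus S|+t=n+1-\alpha=q(v\to u)$, so $T\setminus S\in W_g(v\to u)$. By (1), $S\notin W_g(u\to v)$. This contradicts Lemma 2(d) for $g$. $\square$

We next construct a subtree $M$ such that
$$\text{moves within }M\text{ have quota }\tfrac{n+1}2,\quad\text{outward moves have more},\quad\text{inward moves have less}.\tag{4}$$
If some edge has quotas $(n+1)/2$, let $M$ be the set of endpoints of all such edges. By (3), every edge between two such edges has the same quotas, so $M$ is a subtree. Then (3) also gives (4). If there is no such edge, orient each edge along its smaller quota. No vertex has two outgoing edges, so all edges point toward one vertex $r$, and $M=\{r\}$ satisfies (4). In particular, $M$ is a singleton when $n$ is even.

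From now on, $\pi$, "inward", "outward" and "accept" refer to $M$.

Call an edge **soft** if both of its quotas are below $n$, or equivalently if both are at least $2$. By Lemma 6, on a soft edge every preference favors the endpoint on the side of its peak. All edges of $M$ are soft.

Let $K\supseteq M$ be the subtree of vertices joined to $M$ by paths of soft edges. By (3) and (4), on each edge not within $K$ the outward quota is $n$ and the inward quota is $1$. Let $\sigma$ be the projection on $K$. We say **$K$-accept** for acceptance relative to the zone $K$. The property of soft edges gives
$$P\text{ accepts }y\iff P\ K\text{-accepts }y\ \text{ and }\ \sigma(y)\in M\cup[\tau(P),\pi(P)].\tag{5}$$
Stability now refers to $K$, and $\kappa(\mathbf P)$ denotes the stable vertex of a profile.

**Lemma 7.** *(a) The option set of voter $j$ consists of the alternatives $y$ that all other voters $K$-accept and for which $\sigma(y)$ is stable for $\mathbf P_{-j}$.*

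*(b) The outcome $f(\mathbf P)$ is every voter's favorite among the alternatives $y$ that all voters $K$-accept and that satisfy $\sigma(y)=\kappa(\mathbf P)$.*

*Proof.* (a) Let $O$ be the option set. Outside $K$, inward moves need one vote and outward moves need $n$. By Lemma 3, $y\in O$ if and only if $\sigma(y)\in O$ and all other voters $K$-accept $y$. In particular $O\cap K\ne\emptyset$. It remains to identify $O\cap K$.

Suppose $s\in O\cap K$ is not stable. Then at least $q(s\to s')$ other peaks lie in the direction of some neighbor $s'\in K$. Voter $j$ can move to $s'$. The move back has at most $n-q(s\to s')$ votes including hers, so it fails. This contradicts Lemma 3.

Conversely, let $s$ be stable. For each neighbor $s'\in K$, at least $n-q(s\to s')=q(s'\to s)-1$ other peaks lie on the side of $s$. So $j$ can move from $s'$ to $s$. Earlier steps of a path in $K$ toward $s$ have weakly smaller quotas and weakly more support. Hence $j$ can reach $s$ from any vertex of $K$, and $s\in O$.

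(b) The outcome lies in the option set of every voter. By (a), all voters $K$-accept it, and $s=\sigma(f(\mathbf P))$ is stable for every $\mathbf P_{-j}$. Suppose a direction in $K$ at $s$ met its quota at $\mathbf P$. Remove a voter whose peak is outside that direction, or any voter if there is none. The quota is at most $n-1$, so it is still met, a contradiction. Hence $s=\kappa(\mathbf P)$. The set described in (b) thus contains $f(\mathbf P)$, and by (a) it lies in every voter's option set. Lemma 1(a) completes the proof. $\square$

By unanimity, Lemma 7(b) and (5), $P^x$ accepts $x$ for every $x$. The next lemma makes one voter pivotal on an edge of $K$.

**Lemma 8.** *Let $s=\sigma(x)$ and let $s'\in K$ be adjacent to $s$. Let $F_0,F_1\subseteq\mathbb D$ be nonempty families whose members $K$-accept $x$. Suppose that all peaks of $F_1$ and no peaks of $F_0$ lie in the direction of $s'$ at $s$, and that*
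$$|F_1|<q(s\to s'),\qquad |F_0|<q(s'\to s).$$
*Then each $Q\in F_1$ prefers to $x$ some $y$ such that:*

*(a) all members of $F_0\cup F_1$ $K$-accept $y$;*

*(b) $\sigma(y)\in[s,\sigma(P)]$ for every $P\in F_1$;*

*(c) every move on the path from $s$ to $\sigma(y)$ has quota $q(s\to s')$.*

*Proof.* Let $q=q(s\to s')$ and fix a voter $j$. Give $q-1$ other voters preferences from $F_1$, and the remaining $n-q$ preferences from $F_0$, using every member of both families. By (3), each direction in $K$ at $s$ other than that of $s'$ has quota at least $n+1-q$. So $s$ is stable for $\mathbf P_{-j}$, and $x$ is an option for $j$ by Lemma 7(a).

Let $j$ report $Q$, and let $y$ be the outcome. Lemma 7(b) gives (a) and $\sigma(y)=\kappa(\mathbf P)$. The direction of $s'$ now meets its quota, so it contains $\kappa(\mathbf P)$. Hence $y\ne x$, and $y\,Q\,x$ by strategy-proofness.

Every move from $s$ to $\kappa(\mathbf P)$ meets its quota, which is at least $q$ by (3). Only $q$ peaks lie in the direction of $s'$. So each of these quotas equals $q$, and all $q$ voters support each move. This gives (b) and (c). $\square$

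#### C.3 Necessity

**Lemma 9.** *If $n>2m$, then $\mathbb D$ is consensual with hub $M$.*

*Proof.* By (4), every move that is not inward has quota at least $(n+1)/2\ge m+1$.

*Condition (C1).* Suppose $x=\max_QC(x)$. We show that $Q$ accepts $x$. Let $v=\pi(x)$ and $s=\sigma(x)$. For each alternative with projection $v$ outside $C(x)$, choose a member of $\mathbb D_x$ that rejects it. This gives $F\subseteq\mathbb D_x$ with $|F|\le m-1$ and $\mathrm{Acc}_v(F)=C(x)$.

Let $\mathbf P_{-j}$ list each member of $F$ once, followed by copies of $P^x$. If $s\notin M$, the inward direction at $s$ contains no peak, by (5), and has quota at least $2$. Every other direction in $K$ at $s$ contains at most $m-1$ peaks and has quota at least $m+1$. So $s$ is stable, and $j$ cannot move from $s$ to a neighbor in $K$. Her option set is connected, so it meets $K$ only in $s$. By Lemma 7(a) and (5), it contains $x$ and is contained in $C(x)$. Thus $f(Q,\mathbf P_{-j})=x$, and $Q$ $K$-accepts $x$ by Lemma 7(b).

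Suppose $Q$ nevertheless rejects $x$. By (5), $s\notin M$ and the peak of $Q$ lies in the inward direction at $s$. Apply Lemma 8 with $s'=s^+$, $F_1=\{Q\}$ and $F_0=F\cup\{P^x\}$. We obtain $y$ with $y\,Q\,x$. By Lemma 8(c) and (4), the path from $s$ to $\sigma(y)$ has only inward moves, so $\sigma(y)\in[s,v]$. By Lemma 8(a) and (5), $y\in\mathrm{Acc}_v(F)=C(x)$. This contradicts $x=\max_QC(x)$.

*Condition (C2).* Let $Q\in\mathbb D_x$ with $\pi(Q)\ne v=\pi(x)$. By (5), $\sigma(x)=v$. Let $s'\in M$ be the neighbor of $v$ toward $\pi(Q)$. Both quotas of this edge are $(n+1)/2$. Let $H$ be the set of members of $\mathbb D_x$ with peak in the direction of $s'$.

Choose $R\in H$ for which $[v,\pi(Q)]\cap[v,\pi(R)]$ is shortest. These intersections are nested, so this one is contained in $[v,\pi(P)]$ for every $P\in H$.

For each alternative that some member of $\mathbb D_x$ rejects, choose one such member. There are at most $m-2$ such alternatives, since $|M|\ge2$. Add $Q$, $R$ and $P^x$ to obtain $F\subseteq\mathbb D_x$. The families $F_1=F\cap H$ and $F_0=F\setminus H$ are nonempty and have at most $m$ members each.

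Lemma 8 gives $y$ with $y\,Q\,x$. By Lemma 8(c) and (4), $\sigma(y)\in M$, so $\sigma(y)=\pi(y)$. By Lemma 8(a) and (5), all of $F$ accept $y$, and hence $\mathbb D_x\subseteq\mathbb D_y$. By Lemma 8(b), $\pi(y)\in[v,\pi(Q)]\cap[v,\pi(R)]$. So $y$ meets the requirements of (C2).

*Condition (C3).* Let $F$ surround $v$, and put $X=\mathrm{Acc}_v(F)$. Suppose $P,Q\in F$ have distinct favorites $x,y$ in $X$. For each alternative with projection $v$ outside $X$, choose a member of $F$ that rejects it, and add $P$ and $Q$. This gives $F'\subseteq F$ with $|F'|\le m$ and $\mathrm{Acc}_v(F')=X$.

*Claim 1. No direction in $K$ at $\sigma(x)$ contains all peaks of $F$. The same holds at $\sigma(y)$.*

Suppose the direction of $s'$ at $s=\sigma(x)$ contains them all. The move from $s$ to $s'$ is not inward, by (5). It is not within $M$, because $F$ surrounds $v$. So it is outward. Lemma 8, with $F_1=F'$ and $F_0=\{P^x\}$, gives $z$ with $z\,P\,x$. By Lemma 8(a), Lemma 8(b) and (5), $z\in\mathrm{Acc}_v(F')=X$. This contradicts the choice of $x$. The argument for $y$ is the same.

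*Claim 2. $\sigma(x)=\sigma(y)$.*

Suppose they differ, and say that $\sigma(y)$ is at least as far from $v$ as $\sigma(x)$. Then $\sigma(y)\notin M$. By (5), the path from each peak of $F$ to $M$ passes through $\sigma(y)$. All these peaks then lie in the direction at $\sigma(x)$ that contains $\sigma(y)$, contrary to Claim 1.

Write $s$ for the common vertex.

*Claim 3. Some profile $\mathbf P\in F^n$ uses every member of $F'$ and has $\kappa(\mathbf P)=s$.*

By (5), a direction in $K$ at $s$ that contains a peak of $F$ is not inward. Its quota is therefore at least $(n+1)/2\ge m+1$. If some $R\in F$ has $\sigma(R)=s$, list $F'$ once and fill the profile with copies of $R$.

Otherwise, by Claim 1, the peaks of $F$ occupy $k\ge2$ directions in $K$ at $s$, with quotas $q_1,\dots,q_k$. If $k\ge3$, then
$$\sum_l(q_l-1)\ge\tfrac32(n-1)\ge n.$$
If $k=2$, one of the two directions is outward, because $F$ surrounds $v$. Then $q_1+q_2>n+1$ by (4), and again $\sum_l(q_l-1)\ge n$. Start with $F'$, which puts at most $m\le q_l-1$ peaks in direction $l$. Add copies of members of $F$ until there are $n$ voters, never exceeding $q_l-1$ peaks in direction $l$. Then $s$ is stable, which proves the claim.

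At this profile, the set in Lemma 7(b) contains $x$ and $y$. By (5), it is contained in $\mathrm{Acc}_v(F')=X$. Both $P$ and $Q$ are reported, so Lemma 7(b) gives $x=f(\mathbf P)=y$, a contradiction. $\square$

*Proof of Theorem 3.* Lemma 5 gives the rules in (i) and (ii). If an anonymous strategy-proof rule exists for some $n>2m$, Lemma 9 shows that $\mathbb D$ is consensual with hub $M$, and $M$ is a singleton when $n$ is even. This gives the non-existence statements in (ii) and (iii). $\square$

### D Proof of Corollary 1

Theorem 3 shows that (b) and (c) are equivalent, and (b) clearly implies (a). Assume (a), and let $M$ be the hub given by Lemma 9. Its edges are soft. Hence every preference ranks each $v\in M$ above all but at most one of its neighbors in $M$. If $v$ had three neighbors in $M$, then $\underline P$ and $\overline P$ would both rank $v$ above the same neighbor, which is impossible. So $M$ is a path. The path case of Definition 4 and Lemma 5 give (b). $\square$
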